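# On the Optimal Complexity of Marginalization with Squared Orthonormal Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Squared circuits generalize squared tensor networks and support exact marginalization, at a cost quadratic in the layer size $S$. Orthonormal parameterizations confine this cost to the layers that depend on both observed and marginalized variables. We lower the cost of such a layer from $S^2$ to $S^{\omega/2+o(1)}$, where $\omega$ is the exponent of matrix multiplication, for all but one exceptional kind of layer. We prove unconditionally that $\omega/2$ is the optimal exponent, even after arbitrary preprocessing of the circuit. For the exceptional layers, the exponent 2 is optimal under the Strong Exponential Time Hypothesis. Finally, we give an unbiased estimator of any marginal with relative error $\varepsilon$. On standard architectures its cost is linear in $S$ and in $1/\varepsilon$, whereas known tensor network sketches need $1/\varepsilon^2$.

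## 1 Introduction

A tensor network (TN) encoding a complex function $\psi$ defines a distribution proportional to $|\psi|^2$. *Circuits* extend matrix-product states (MPS) and tree TNs by letting sum and product layers be stacked freely. Their squares still have tractable marginals, computable in time $O(LS^2)$ for $L$ layers of size at most $S$ (Loconte et al. 2024).

Loconte and Vergari (2024) improved this bound for *orthonormal* circuits. If the variables $Y$ are observed and the variables $Z$ are integrated out, their algorithm takes time

$$O\big(|\phi_Y|\,S+|\phi_{Y,Z}|\,S^2\big).$$

Here $\phi_Y$ contains the layers depending only on $Y$, and $\phi_{Y,Z}$ those depending on both sets. Loconte, Javaloy, and Vergari (2026) carried the bound over to some circuits that are not structured-decomposable, keeping the quadratic term.

The first term is the price of evaluating the observed layers. The second can involve most of the circuit, even when just two variables are missing. For MPS and tree TNs, a good contraction order is known to reduce $S^2$ to $S^{3/2}$ or less (Shi, Duan, and Vidal 2006; Schollwöck 2011). This does not cover arbitrary arrangements of layers, nor does it say whether a better parameterization could remove the overhead altogether. We therefore ask: *what is the true cost of a layer that depends on both observed and marginalized variables?*

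**Contributions.** We give an exact algorithm that replaces $S^2$ by $S^{\omega/2+o(1)}$ outside an explicit set of layers, which is empty for the usual architectures (Section 3). We then prove that both exponents in the new bound are optimal, one unconditionally and one under a standard hypothesis (Section 4). Lastly, we bypass the exact barrier with a three-pass randomized algorithm, which improves quadratically on the accuracy dependence of TN sketches (Section 5).

## 2 Orthonormal Circuits and Their Marginals

We work in the setting of Loconte and Vergari (2024). As in their algorithms, product layers have two inputs.

**Definition 1 (Tensorized circuit).** A tensorized circuit $c$ is a computational graph of vector-valued *layers* with a scalar output. The *width* of a layer is its dimension, and its *scope* is the set of variables below it.

- An *input layer* computes a vector of complex functions of one variable.
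- A *product layer* computes the Hadamard product $\ell_1\odot\ell_2$ or the Kronecker product $\ell_1\otimes\ell_2$ of two layers with disjoint scopes. Its size is twice its width.
- A *sum layer* computes $W\ell_1$ for some $W\in\mathbb C^{r\times n}$. Its size is $rn$.

We write $L$ for the number of layers and $S$ for the largest size. Disjointness of scopes forces the graph to be a tree, so $c$ is structured-decomposable.

**Definition 2 (Orthonormality).** A circuit is *orthonormal* if the functions in each input layer are orthonormal and each sum layer satisfies $WW^\dagger=I$.

In particular $r\le n$, so every sum layer has width at most $\sqrt S$.

Fix a partition of the variables into nonempty sets $Y$ and $Z$, and evidence $y$. We want the marginal $p(y)=\int|c(y,z)|^2\,dz$. A layer is *observed* if its scope lies in $Y$, *marginalized* if its scope lies in $Z$, and *mixed* otherwise. Thus $\phi_Y$ and $\phi_{Y,Z}$ are the observed and the mixed layers. We take this classification as given. Unless stated otherwise, time counts arithmetic operations and evaluations of input functions.

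The *Gram matrix* of a layer is $G_\ell=\int\ell\ell^\dagger\,dz$, integrated over the marginalized variables in its scope. By linearity and Fubini's theorem,

$$G_{W\ell_1}=WG_{\ell_1}W^\dagger,\qquad G_{\ell_1\circ\ell_2}=G_{\ell_1}\circ G_{\ell_2}\quad\text{for }\circ\in\{\odot,\otimes\}.\tag{1}$$

An observed layer with value $v$ has Gram matrix $vv^\dagger$. In an orthonormal circuit, induction on (1) shows that a marginalized layer has Gram matrix $I$. These two facts underlie the algorithm of Loconte and Vergari. The Gram matrix of the output is $p(y)$.

## 3 A Subquadratic Marginalization Complexity

Our algorithm *keeps the Gram matrices of wide layers in factored form*. The factorization survives Kronecker products, as well as Hadamard products with an observed or a marginalized layer. A sum layer can then absorb the factors one at a time by fast matrix multiplication. The only obstruction is the set

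$$\phi_\odot=\{\text{Hadamard layers of width greater than }\sqrt S\text{ whose two inputs are mixed}\}.$$

Let $\omega$ be the infimum of all $\tau$ such that complex $n\times n$ matrices can be multiplied with $O(n^\tau)$ operations.

**Theorem 1.** *For every fixed $\eta>0$, any marginal $p(y)$ of a squared orthonormal circuit can be computed exactly in time*

$$O\big(|\phi_Y|\,S+|\phi_{Y,Z}|\,S^{\omega/2+\eta}+|\phi_\odot|\,S^2\big).$$

The proof is in Appendix A.1. Since $\phi_\odot\subseteq\phi_{Y,Z}$, for small $\eta$ this bound is never worse than the earlier one.

Both inputs of a layer in $\phi_\odot$ must be product layers, because sum layers are too narrow and input layers are never mixed. Hence $\phi_\odot=\emptyset$ whenever sums and products alternate, as in MPS and tree TNs. A mixed layer then costs $O(S^{1.186})$, since $\omega<2.372$ (Alman et al. 2025). The recently announced bound $\omega\le9/4$ (OpenAI 2026) gives $O(S^{9/8+\eta})$.

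The speed-up also holds without structured decomposability. Allow a sum layer to compute $\sum_iW_i\ell_i$ from several layers with the same scope, where $W=[W_1\cdots W_N]$ has orthonormal rows. Call the circuit *cross-orthogonal* if any two distinct inputs of a sum layer satisfy $\int\ell_i\ell_j^\dagger\,dx=0$ for each single variable $x$ in their scope. This holds if they share no input layer and distinct input layers over a variable are mutually orthogonal, the kind of condition used by Loconte, Javaloy, and Vergari (2026).

**Corollary 1.** *Theorem 1 also holds for cross-orthogonal orthonormal circuits with $\phi_\odot=\emptyset$.*

## 4 Can Exact Marginalization Be Any Faster?

Theorem 1 contains two superlinear terms. We examine them in turn.

**Is matrix multiplication necessary?** Unitary weights satisfy many identities that an algorithm might exploit. Moreover, a learned circuit could be reparameterized, or compiled into something else, before any query arrives. Neither possibility lowers the exponent.

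An *arithmetic algorithm* is a finite computation tree over $\mathbb R$. Each node branches on a sign, or applies $+,-,\times,\div$ or $\sqrt{\cdot}$ to inputs, earlier values or arbitrary real constants. Its *cost* is its depth. Complex numbers are given as pairs of reals.

**Theorem 2.** *For all $m\ge1$ and $n\ge2$, the following statements hold with $S=\Theta(n^2)$, $L=\Theta(m)$, $|\phi_{Y,Z}|=\Theta(m)$ and $\phi_\odot=\emptyset$.*

1. *There are a chain-shaped architecture with $|Z|=2$ and evidence $y$ such that every arithmetic algorithm computing $p(y)$ from the weights has cost at least $mn^\omega/12$. The algorithm only has to be correct on unitary weights.*
2. *There is an orthonormal circuit, with fixed weights and a fixed set $Z$, such that every arithmetic algorithm computing $y\mapsto p(y)$ has cost at least $mn^\omega/12$.*

*In both cases the cost is $\Omega(|\phi_{Y,Z}|\,S^{\omega/2})$.*

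Appendix A.2 gives the proof. A cheap algorithm forces a third derivative of $p$ to be a tensor of small border rank, and we arrange for this tensor to contain $m$ independent matrix products. In part 2 the algorithm may depend on the circuit in any way, so all preprocessing is free. By Theorems 1 and 2, circuits with $\phi_\odot=\emptyset$ admit exact marginalization in time $LS^{1+o(1)}$ *if and only if* $\omega=2$.

**Is the remaining quadratic term necessary?** The Strong Exponential Time Hypothesis (SETH) states that for each $\eta>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\eta)n})$ (Impagliazzo and Paturi 2001).

**Theorem 3.** *Assume SETH and fix $\eta\in(0,1)$. No word-RAM algorithm computes the marginals of all squared orthonormal circuits exactly in time $\mathrm{poly}(L)\,S^{2-\eta}$. This holds even if the weights and the values of the observed input layers are rationals with $O(\log S)$ bits.*

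The reduction, in Appendix A.3, uses one wide layer per clause and combines these layers by Hadamard products. So the exception for $\phi_\odot$ in Theorem 1 cannot be dropped.

## 5 Approximate Marginalization in Linear Time

To go below the exponent $\omega/2$, we replace Gram matrices by empirical covariances of $R$ random vectors. This alone gives the Monte Carlo error rate $R^{-1/2}$. We improve it by *estimating how each sampling error affects the output, and subtracting that effect*. What remains is a product of two errors, which decays as $R^{-1}$.

Call a mixed layer *linear* if it is a sum layer, or a product of a mixed and an observed layer. Given $y$, it applies a fixed linear map to its mixed input. Every other mixed layer is a product layer, which we call a *junction*. We sample only at junctions. Their number $J$ is at most $2|Z|$, because at most $|Z|$ have a marginalized input and at most $|Z|-1$ have two mixed inputs.

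By (1), the output is linear in the Gram matrix of any one mixed layer $\ell$. We write this dependence as $p(y)=\operatorname{tr}(E_\ell G_\ell)$ and call $E_\ell$ the *environment* of $\ell$.

> **Algorithm 1: CorrectedMarginal**$(c,y,Z,R)$
>
> 1. Evaluate (1) upwards, replacing the result at each junction by an empirical covariance of $R$ samples.
> 2. Using these matrices, propagate environments downwards, again sampling at each junction. Let $\hat E_t$ be the result at junction $t$.
> 3. Repeat step 1 with fresh randomness. Let $\tilde p$ be its output, and let $B_t$ and $\tilde B_t$ be the matrices at junction $t$ before and after sampling.
> 4. Return $\hat p=\tilde p-\sum_{t=1}^J\operatorname{tr}\big(\hat E_t(\tilde B_t-B_t)\big)$.

Let $K$ be the largest width of an input to a mixed product layer. Gaussian draws and square roots have unit cost.

**Theorem 4.** *Let $c$ be orthonormal, $\varepsilon\in(0,1]$ and $R=\lceil8J/\varepsilon\rceil$. Algorithm 1 satisfies*

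$$\mathbb E\,\hat p=p(y),\qquad\mathbb E\,(\hat p-p(y))^2\le\varepsilon^2p(y)^2,$$

*and runs in time $O\big(|\phi_Y|\,S+|\phi_{Y,Z}|\,(S+K^2)\,J/\varepsilon\big)$, where $J\le2|Z|$.*

Appendix A.4 specifies the sampling steps and proves the theorem. The error is relative, however small $p(y)$ is.

We have $K^2\le S$ whenever the layers feeding products are no wider than the widest sum layer. In that case a mixed layer costs $O(S|Z|/\varepsilon)$. For example, the chain in Theorem 2 needs $\Omega(LS^{\omega/2})$ operations for an exact answer, but only $O(LS/\varepsilon)$ for an estimate.

## 6 Related Work and Conclusion

We determined the optimal worst-case exponents of exact marginalization in squared orthonormal circuits, and gave an estimator that is linear in the layer size on standard architectures. The closest results are the bounds of Loconte and Vergari (2024) and Loconte, Javaloy, and Vergari (2026). The latter also obtain linear time under a stronger orthogonality condition on individual units, which dense layers generally violate.

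On MPS and tree TNs, Theorem 1 amounts to the standard contraction order with fast matrix multiplication. What is new is the treatment of arbitrary layer arrangements and the matching lower bounds. Theorem 2 builds on the derivative techniques of Strassen (1973) and Baur and Strassen (1983), and on the asymptotic sum inequality of Schönhage (1981). Theorem 3 uses the split-and-list idea of Williams (2005).

The first pass of Algorithm 1 is a variant of known TN sketches (Ahle et al. 2020; Rakhshan and Rabusseau 2020; Mahankali, Woodruff, and Zhang 2022). For the norm of an MPS with $d$ sites, recent analyses give a running time overhead of order $d/\varepsilon^2$ (Cazeaux, Dupuy, and Figueroa Justiniano 2026; Camaño et al. 2026). In our setting $d=|Z|$, and Theorem 4 reduces the overhead to $d/\varepsilon$.

For the trace of a single positive semidefinite matrix, Hutch++ attains the rate $1/\varepsilon$ (Meyer et al. 2021). Its TN variants (Camaño et al. 2026; Bujanović, Kressner, and Olić 2026) rely on exact inner products between TNs, which is the operation we want to avoid. Our correction instead follows the principle of doubly robust estimation (Robins, Rotnitzky, and Zhao 1994).

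We have not analyzed finite precision. We also leave open whether the factor $J/\varepsilon$ and the term $K^2$ in Theorem 4 can be reduced.

## A Proofs

**Notation.** We abbreviate $p(y)$ to $p$, and positive semidefinite to PSD. In our constructions each input layer has its own variable.

An observed orthonormal input layer can be given any value $v\ne0$. To see this, take normalized indicators of disjoint real intervals, the first being $[0,\|v\|^{-2})$. Apply a unitary matrix sending the first basis vector to $v/\|v\|$, and observe the point $0$.

### A.1 A Subquadratic Marginalization Complexity

**Proof of Theorem 1.** Put $\tau=\omega+\eta$. We evaluate the observed layers in time $O(|\phi_Y|S)$. For each mixed layer, from the bottom up, we then compute a *factored form*

$$G=\lambda\,D\,(A_1\otimes\cdots\otimes A_t)\,D^\dagger.$$

Here $\lambda$ is a scalar and $D$ is diagonal. Each $A_j$ is stored as a diagonal matrix, as a rank-one matrix $vv^\dagger$, or as a dense matrix. Factors of side 1 are absorbed into $\lambda$, so $t\le\log_2S$. Factors are passed between layers by reference. A dense factor is *large* if its side exceeds $\sqrt S$.

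An observed or marginalized input of a mixed layer has such a form, with $D=I$ and the single factor $vv^\dagger$ or $I$.

**Case (i): Kronecker layer.** Concatenate the two lists of factors, multiply the scalars, and set $D=D_1\otimes D_2$. This takes time $O(S)$.

**Case (ii): Hadamard layer with an input that is not mixed.** If one input is observed, then $(vv^\dagger)\odot G=\operatorname{diag}(v)\,G\operatorname{diag}(v)^\dagger$, so only $D$ changes. Otherwise one input is marginalized, and the result $I\odot G$ is a single diagonal factor. We obtain it from $\lambda$, $D$ and the Kronecker product of the diagonals of the $A_j$. The partial products at least double in length, so either computation takes time $O(S)$.

**Case (iii): Hadamard layer with two mixed inputs.** Let $n$ be its width. Expand both forms and multiply them entrywise, which gives one dense factor in time $O(n^2)$. Outside $\phi_\odot$ this is $O(S)$ and the factor is not large. Inside $\phi_\odot$ it is $O(S^2)$.

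**Case (iv): sum layer.** First consider multiplying any matrix with $\sigma$ entries on the right by $G$. We apply $D$, then each $I\otimes A_j\otimes I$, then $\lambda D^\dagger$. If $A_j$ has side $a$, its step is, after reindexing, the product of a $(\sigma/a)\times a$ matrix with $A_j$.

For a diagonal or rank-one factor this costs $O(\sigma)$. For a dense factor that is not large, it splits into $\lceil\sigma/a^2\rceil$ square products and costs $O(\sigma a^{\tau-2}+a^\tau)$. Apart from large factors, the total is therefore

$$O\big((\sigma+S)\,S^{\tau/2-1}\log S\big).\tag{2}$$

We compute $WG$ in this way, with $\sigma=rn\le S$. The product $(WG)W^\dagger$ splits into $\lceil n/r\rceil$ square products of side $r\le\sqrt S$. It costs $O(nr^{\tau-1})=O(S^{\tau/2})$ and yields a dense factor that is not large.

Each large factor costs a further $O(S^2)$. It is created by a layer in $\phi_\odot$ and, as the circuit is a tree, is consumed by at most one sum layer. We charge the cost to the layer that created it.

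Summing over layers and using $S^{\tau/2}\log S=O(S^{\omega/2+\eta})$ gives the bound. ∎

**Proof of Corollary 1.** If the scope of a sum layer meets $Z$, cross-orthogonality gives $G=\sum_iW_iG_{\ell_i}W_i^\dagger$. Marginalized layers therefore still have Gram matrix $I$, and Cases (i)–(iii) are unchanged. There are no large factors.

Once the form of a mixed layer $\ell$ is known, stack all the blocks $W_i$ through which sum layers read $\ell$, and multiply the stack by $G_\ell$. These stacks have at most $|\phi_{Y,Z}|S$ entries in total. By (2), all the products together cost $O(|\phi_{Y,Z}|S^{\tau/2}\log S)$. Each mixed sum layer finishes with the single product $[W_1G_{\ell_1}\cdots W_NG_{\ell_N}]\,W^\dagger$, as in Case (iv). ∎

### A.2 Is Matrix Multiplication Necessary?

The *rank* of a complex trilinear form is the least number of products of three linear forms, one in each argument, that sum to it. It has *border rank* at most $r$ if it is a limit of forms of rank at most $r$. We use two classical facts (see Bürgisser, Clausen, and Shokrollahi 1997, Chapters 15 and 20).

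- The forms of border rank at most $r$ are the common zeros of a set of polynomials.
- For $n\ge2$, the form $\sum_{i=1}^m\operatorname{tr}(A_iB_iC_i)$ in $3m$ independent $n\times n$ matrices has border rank at least $mn^\omega$ (Schönhage 1981).

We extend derivatives of functions on $\mathbb R^N$ complex-multilinearly to directions in $\mathbb C^N$. For a complex coordinate $z$, these directions include the *holomorphic* one $\partial/\partial z$ and the *antiholomorphic* one $\partial/\partial\bar z$.

Fix subspaces $V_1,V_2,V_3\subseteq\mathbb C^N$ and a nonempty open set $\Omega\subseteq\mathbb R^N$. Call a $C^3$ function $g$ on $\Omega$ *free* if $D^2g$ vanishes on $V_i\times V_j$ throughout $\Omega$, for all $i\ne j$.

**Lemma A.1.** *Suppose that an arithmetic algorithm of cost $s$, whose inputs and constants are free functions of $\theta$, outputs a polynomial $f(\theta)$ for all $\theta\in\Omega$. Then, for every $\theta\in\mathbb R^N$, the form $D^3f(\theta)$ on $V_1\times V_2\times V_3$ has border rank at most $12s$.*

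*Proof.* Walk down the tree while shrinking $\Omega$. The operand of a test or of a square root is continuous. It either vanishes on the whole current open set, or has a constant nonzero sign on a nonempty open subset. A square root of the zero function is a constant. Thus, on some nonempty open set, $f$ is computed from free functions by at most $s$ steps $v=h(a,b)$ with $h$ smooth.

Fix a point of this set. Write $v_i$, $v_{ij}$ and $v_{123}$ for the derivatives of $v$ restricted to the indicated subspaces. With $x,x',x''$ ranging over the two operands, the chain rule gives

$$v_{ij}=\sum_xh_x\,x_{ij}+\sum_{x,x'}h_{xx'}\,x_ix'_j,$$

$$v_{123}=\sum_xh_x\,x_{123}+\sum_{x,x'}h_{xx'}\,(x_{12}x'_3+x_{13}x'_2+x_{23}x'_1)+\sum_{x,x',x''}h_{xx'x''}\,x_1x'_2x''_3.$$

For $i<j$, let $\mathcal B_{ij}$ collect the products $x_ix'_j$ over all steps, so that $|\mathcal B_{ij}|\le4s$. A free function has $g_{ij}=0$ and $g_{123}=0$. By induction, every $v_{ij}$ lies in the span of $\mathcal B_{ij}$. By a second induction, every $v_{123}$ is a sum over the elements of $\mathcal B_{12}\cup\mathcal B_{13}\cup\mathcal B_{23}$, each multiplied by one linear form in the remaining argument.

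So the restricted form $D^3f(\theta)$ has rank at most $12s$ on an open set. Its coefficients are polynomials in $\theta$. The equations for border rank at most $12s$ therefore hold for all $\theta$. ∎

We parameterize unitary weights by the dilation of Halmos (1950). For $M\in\mathbb C^{k\times k}$ with operator norm less than 1, the matrix

$$U(M)=\begin{pmatrix}M&(I-MM^\dagger)^{1/2}\\(I-M^\dagger M)^{1/2}&-M^\dagger\end{pmatrix}$$

is unitary and depends smoothly on $M$.

Below, $z$ and $z'$ denote marginalized input layers of width $2k$. Each occurrence of $o$ denotes a new observed input layer whose value is $k$ ones followed by $k$ zeros. Let $P$ be the diagonal matrix with these entries.

**Proof of Theorem 2, part 1.** Let $k=3n$ and $q=3m+1$. Define

$$\ell_0=z\odot o,\qquad\ell_i=(U_i\ell_{i-1})\odot o\quad(1\le i\le q),\qquad c=(2k)^{-1/2}\,\mathbf 1^\top(z'\odot\ell_q).$$

This circuit has $S=36n^2$, $|\phi_{Y,Z}|=6m+5$, $|Z|=2$ and $\phi_\odot=\emptyset$. By (1), $G_{\ell_0}=P$ and $G_{\ell_i}=PU_iG_{\ell_{i-1}}U_i^\dagger P$. Setting $U_i=U(M_i)$ gives

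$$2k\,p=\operatorname{tr}(N^\dagger N),\qquad N=M_q\cdots M_1.$$

View each $M_i$ as a $3\times3$ array of $n\times n$ blocks. We choose holomorphic directions, with $i,j,l\in\{1,\dots,m\}$:

- $V_1$ varies block $(2,1)$ of each $M_{3i-1}$, by $A_i$.
- $V_2$ varies block $(3,2)$ of each $M_{3j}$, by $B_j$.
- $V_3$ varies block $(1,3)$ of each $M_{3l+1}$, by $C_l$.

Each weight depends on a single $M_i$, and each $M_i$ is varied by at most one subspace. Hence all inputs of the algorithm are free, and Lemma A.1 applies.

Evaluate the third derivative at $M_1=\Pi:=\operatorname{diag}(I_n,0,0)$ and $M_i=I$ for $i>1$. Holomorphic derivatives act only on $N$, and $N^\dagger=\Pi$ at this point. Each term is thus the trace of a product of three variations, in chain order, between two copies of $\Pi$. It vanishes unless the variations take block 1 to 2, then 2 to 3, then 3 to 1. This order requires $3i-1<3j<3l+1$, so

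$$2k\,D^3p=\sum_{i\le j\le l}\operatorname{tr}(C_lB_jA_i).$$

Replace $A_i$ by $t^{-i}A_i$ and $C_l$ by $t^lC_l$, and let $t\to0$. This does not increase border rank, and the limit is $\sum_i\operatorname{tr}(C_iB_iA_i)$. An algorithm of cost $s$ therefore satisfies $12s\ge mn^\omega$. ∎

**Proof of Theorem 2, part 2.** Let $k=n+1$. Consider an observed variable $X$ ranging over the Frobenius unit ball of $\mathbb C^{2k\times2k}$. By symmetry, its coordinates are orthogonal functions of equal norm. After a common rescaling they form an orthonormal input layer $e$, listed row by row. Take $m$ blocks

$$c_i=(2k)^{-1}\,\mathbf 1^\top\Big(\big(z'\otimes U(M_i)(z\odot o)\big)\odot e\Big)$$

on disjoint variables, and multiply them with Hadamard layers of width 1. Then $S=8k^2$, $|\phi_{Y,Z}|=6m-1$ and $\phi_\odot=\emptyset$.

By (1), the Gram matrix of $c_i$ is a positive constant times $\|X\,U(M_i)P\|_F^2$. Restrict the evidence $X$ of block $i$ to be zero outside its upper left $k\times k$ corner $X_i$. Up to a positive constant,

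$$p=\prod_{i=1}^mq_i,\qquad q_i=\operatorname{tr}(X_iM_iM_i^\dagger X_i^\dagger).$$

For each tuple $M=(M_i)$, consider the least cost of computing this function of the $X_i$. These costs are bounded integers, so some $M$ attains their maximum $s$. It suffices to prove $12s\ge mn^\omega$.

Up to the values $\gamma$ of their constants, there are finitely many trees of depth at most $s$. For each tree, the pairs $(M,\gamma)$ for which it is correct on all admissible $(X_i)$ form a semialgebraic set, by the Tarski–Seidenberg theorem. The projections of these sets cover the open set of all $M$, so one projection has nonempty interior.

A semialgebraic set has a semialgebraic section over its projection, and a semialgebraic map on a nonempty open set is $C^3$ on some nonempty open subset (van den Dries 1998, Chapters 6 and 7). Thus one tree, with $C^3$ constants $\gamma(M)$, is correct for an open set of $M$.

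Index rows and columns by $0,\dots,n$, and vary only entries whose two indices are positive. Let $V_1$ consist of the holomorphic directions in the $M_i$. Let $V_2$ and $V_3$ consist of the holomorphic and the antiholomorphic directions in the $X_i$. The constants $\gamma(M)$ are free because only $V_1$ varies $M$. The inputs are free because they are affine. So Lemma A.1 applies.

Evaluate at $M_i=I$ and $X_i=\operatorname{diag}(1,0,\dots,0)$. There $q_i=1$, and its first derivatives along all three subspaces vanish. Distributing three derivatives over two or more factors leaves some factor with exactly one, so all such terms vanish. What remains is

$$\sum_{i=1}^m\operatorname{tr}(B_iA_iC_i),$$

where $A_i$, $B_i$ and $C_i$ are the independent $n\times n$ variations of $M_i$, $X_i$ and $X_i^\dagger$. Hence $12s\ge mn^\omega$. ∎

### A.3 Is the Remaining Quadratic Term Necessary?

**Proof of Theorem 3.** Take a $k$-CNF formula with nonempty clauses on $n$ variables. Constants below may depend on $k$. Put $g=4k$. After adding $O(1)$ unused variables, split the variables into $2g$ groups of $b$ bits, so that $n=2gb$.

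By Bertrand's postulate there are squares $q_1,\dots,q_g$ of distinct odd primes with $2^b\le q_j=O(2^b)$. Then $N=4\prod_jq_j$ is a perfect square of order $2^{n/2}$.

A pair $i,i'\in\{0,\dots,N-1\}$, with $i$ even and $i'$ odd, encodes an assignment. Group $j$ receives the last $b$ bits of $i\bmod q_j$, and group $g+j$ receives those of $i'\bmod q_j$. By the Chinese remainder theorem, every assignment is encoded by some pair.

**A layer for each clause.** For a clause $C$, let $r$ be twice the product of the at most $k$ distinct moduli it involves. Then $r$ divides $N$, and $r^4=O(N)$. The residues $u=i\bmod r$ and $u'=i'\bmod r$ determine both parities and the truth value of $C$.

Define $F\in\{0,1\}^{r\times r^2}$, with columns indexed by pairs $(u,u')$. If $u$ is even, $u'$ is odd and the pair satisfies $C$, its column has ones exactly in rows $u$ and $u'$. All other columns are zero. For even $u$ and odd $u'$, the entry $(FF^\top)_{uu'}$ is then 1 if $C$ is satisfied and 0 otherwise.

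Let $z$ be a marginalized input layer of width $r^2$. Let $o_a$ be an observed input layer whose value is $a$ ones, and let $e$ be one whose value lists $F$ row by row. Set

$$\ell_C=o_{N/r}\otimes\Big(\big(I_r\otimes r^{-1}\mathbf 1_{r^2}^\top\big)\big((o_r\otimes z)\odot e\big)\Big).$$

The sum layer has orthonormal rows and size $r^4$, and it outputs $Fz/r$. Thus the $(i,i')$ entry of $G_{\ell_C}$ is $r^{-2}(FF^\top)_{uu'}$.

**Combining the clauses.** Take the Hadamard product of all the $\ell_C$, and let $G$ be its Gram matrix. For even $i$ and odd $i'$, the entry $G_{ii'}$ is positive if the encoded assignment satisfies the formula, and zero otherwise.

Add an output sum layer with the rational weights $w_i^\pm=(\pm1)^i/\sqrt N$. As $G$ is real and symmetric, the two resulting marginals satisfy

$$p^+-p^-=\frac4N\sum_{i\text{ even},\ i'\text{ odd}}G_{ii'}.$$

This is positive exactly when the formula is satisfiable.

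Both circuits have $L=\mathrm{poly}(n)$ and $S=\Theta(2^{n/2})$, and can be built in time $S\,\mathrm{poly}(n)$. The assumed algorithm would thus solve $k$-SAT in time $2^{(1-\eta/2)n}\,\mathrm{poly}(n)$ for every $k$, contradicting SETH. ∎

### A.4 Approximate Marginalization in Linear Time

We first introduce a notion of accuracy that composes across layers.

**Definition A.1 (Estimate).** For $\kappa\ge1$, a random PSD matrix $\hat A$ is a *$\kappa$-estimate* of $A$ if $\mathbb E\hat A=A$ and, for all vectors $u,v$,

$$\mathbb E\,|u^\dagger(\hat A-A)v|^2\le(\kappa-1)(u^\dagger Au)(v^\dagger Av).$$

**Lemma A.2.** *Let $\hat A$ be a $\kappa$-estimate of $A$.*

- *(a) If $\Phi$ is transposition, or has the form $X\mapsto\sum_jC_jXC_j^\dagger$, then $\Phi(\hat A)$ is a $\kappa$-estimate of $\Phi(A)$.*
- *(b) If $\tilde A$ is a $\kappa'$-estimate of $\hat A$ conditionally on random variables that determine $\hat A$, then $\tilde A$ is a $\kappa\kappa'$-estimate of $A$.*
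- *(c) If $\hat B$ is an independent $\kappa'$-estimate of $B$, then $\hat A\otimes\hat B$ is a $\kappa\kappa'$-estimate of $A\otimes B$.*
- *(d) $\mathbb E\|\hat A-A\|_F^2\le(\kappa-1)(\operatorname{tr}A)^2$.*

*Proof.* Unbiasedness is immediate in (a)–(c).

For (a), transposition only swaps and conjugates $u$ and $v$. For the other maps, Minkowski's inequality bounds the $L^2$ norm of $u^\dagger\Phi(\hat A-A)v$ by

$$\sqrt{\kappa-1}\,\sum_j(u^\dagger C_jAC_j^\dagger u)^{1/2}(v^\dagger C_jAC_j^\dagger v)^{1/2},$$

and Cauchy–Schwarz gives the claim.

For (b), put $\alpha=u^\dagger Au$ and $\beta=v^\dagger Av$. The definition gives $\mathbb E(u^\dagger\hat Au)^2\le\kappa\alpha^2$, and likewise for $v$. Hence $\mathbb E[(u^\dagger\hat Au)(v^\dagger\hat Av)]\le\kappa\alpha\beta$. By the law of total variance, $u^\dagger\tilde Av$ has variance at most $(\kappa-1)\alpha\beta+(\kappa'-1)\kappa\alpha\beta=(\kappa\kappa'-1)\alpha\beta$.

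For (c), tensoring with a fixed PSD matrix has the form in (a). So $\hat A\otimes B$ is a $\kappa$-estimate of $A\otimes B$ and, given $\hat A$, the matrix $\hat A\otimes\hat B$ is a $\kappa'$-estimate of $\hat A\otimes B$. Now apply (b).

For (d), sum the defining inequality over pairs of standard basis vectors. ∎

**The sampling step.** Let $A$ and $B$ be PSD. To *sample* the matrix $T(A\otimes B)T^\dagger$, draw independent circular complex Gaussian vectors $a_r\sim\mathcal{CN}(0,A)$ and $b_r\sim\mathcal{CN}(0,B)$, and return

$$\frac1R\sum_{r=1}^Rx_rx_r^\dagger,\qquad x_r=T(a_r\otimes b_r).$$

Put $F=T(A^{1/2}\otimes B^{1/2})$. The matrix being sampled is $FF^\dagger$, and each $x_r$ is distributed as $x=F(g\otimes h)$ for independent standard complex Gaussian vectors $g,h$.

**Lemma A.3.** *The sampled matrix is a $(1+4/R)$-estimate of $FF^\dagger$. Moreover, if $H$ is Hermitian and $N=F^\dagger HF$, then*

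$$\operatorname{Var}(x^\dagger Hx)=\|N\|_F^2+\|\operatorname{tr}_1N\|_F^2+\|\operatorname{tr}_2N\|_F^2,\tag{3}$$

*where $\operatorname{tr}_1$ and $\operatorname{tr}_2$ are the partial traces over the two factors.*

*Proof.* Apply the identity $\mathbb E[g_i\bar g_jg_k\bar g_l]=\delta_{ij}\delta_{kl}+\delta_{il}\delta_{kj}$ to both $g$ and $h$. This expands $\mathbb E(x^\dagger Hx)^2$ into $(\operatorname{tr}N)^2$ and the three terms of (3). Since $\mathbb E\,x^\dagger Hx=\operatorname{tr}N$, equation (3) follows.

For $H=uu^\dagger$ the matrix $N$ is PSD, so each of the three terms is at most $(\operatorname{tr}N)^2$. Thus $\mathbb E|u^\dagger x|^4\le4(u^\dagger FF^\dagger u)^2$. By Cauchy–Schwarz, $u^\dagger xx^\dagger v$ has variance at most $4(u^\dagger FF^\dagger u)(v^\dagger FF^\dagger v)$. Averaging $R$ independent copies divides this by $R$, and $\mathbb E\,xx^\dagger=FF^\dagger$. ∎

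**The two recursions.** The output has environment 1. A linear layer $\ell=C\ell_1$ has $G_\ell=CG_{\ell_1}C^\dagger$ and $E_{\ell_1}=C^\dagger E_\ell C$. Algorithm 1 applies these maps exactly.

At a junction $\ell=\ell_1\circ\ell_2$, write $a\circ b=T(a\otimes b)$, and let $P_b$ be the matrix of $a\mapsto a\circ b$. The vector $P_b^\dagger e$ is bilinear in $e$ and $\bar b$, so it equals $T'(e\otimes\bar b)$ for a fixed matrix $T'$. Since $\operatorname{tr}\big(ee^\dagger(A\circ bb^\dagger)\big)=\operatorname{tr}\big(P_b^\dagger ee^\dagger P_bA\big)$, bilinearity gives

$$G_\ell=T(G_{\ell_1}\otimes G_{\ell_2})T^\dagger,\qquad E_{\ell_1}=T'(E_\ell\otimes G_{\ell_2}^\top)T'^\dagger.\tag{4}$$

The formula for $E_{\ell_2}$ is analogous.

Passes 1 and 3 sample the first expression in (4). Pass 2 samples the second for each mixed input, using its own estimate of $E_\ell$ and the matrix of the sibling from pass 1. Observed and marginalized layers always keep their exact Gram matrices.

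**Proof of Theorem 4.** Put $\kappa=(1+4/R)^J$.

**Step (i): accuracy of each pass.** Suppose the subtree rooted at a mixed layer $\ell$ contains $j$ junctions. By induction with Lemmas A.2 and A.3, an upward pass gives a $(1+4/R)^j$-estimate of $G_\ell$. Part (c) of Lemma A.2 applies because sibling subtrees use disjoint draws.

Likewise, pass 2 gives a $(1+4/R)^{J-j}$-estimate of $E_\ell$. Here part (c) applies because the estimated environment of a junction uses no draws from its own subtree, and so is independent of the matrices of its inputs. In particular, all these matrices are $\kappa$-estimates.

**Step (ii): decomposing the error.** Number the junctions so that descendants come first, and write $G_t$ and $E_t$ for the exact matrices at junction $t$. Let $p_t$ be the output of a hybrid evaluation of (1), in which junctions $1,\dots,t$ take their sampled values from pass 3 and all other steps are exact. Then $p_0=p$ and $p_J=\tilde p$.

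Hybrids $t-1$ and $t$ agree off the path from junction $t$ to the output, and every step above $t$ is exact in both. Hence

$$p_t-p_{t-1}=\operatorname{tr}\big(H_t(\tilde B_t-B_t)\big),$$

where $H_t$ is obtained by the exact downward recursion along that path, with sibling matrices taken from the hybrid. The induction of Step (i), with some sampling steps omitted, shows that $H_t$ is a $\kappa$-estimate of $E_t$ and that $B_t$ is a $\kappa$-estimate of $G_t$. Telescoping gives

$$\hat p-p=\sum_{t=1}^J\xi_t,\qquad\xi_t=\operatorname{tr}\big((H_t-\hat E_t)(\tilde B_t-B_t)\big).$$

Let $\mathcal F_{t-1}$ consist of passes 1 and 2 and the draws of pass 3 at junctions before $t$. It determines $H_t$, $\hat E_t$, $B_t$ and $\xi_1,\dots,\xi_{t-1}$. Also $\mathbb E[\tilde B_t\mid\mathcal F_{t-1}]=B_t$. The $\xi_t$ are therefore martingale differences, so

$$\mathbb E\,\hat p=p,\qquad\mathbb E(\hat p-p)^2=\sum_t\mathbb E\,\xi_t^2.$$

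**Step (iii): bounding the variance.** Let $F_t$ be the matrix $F$ of the sampling step at junction $t$ in pass 3, so that $F_tF_t^\dagger=B_t$. Let $\Lambda_0(X)=F_t^\dagger XF_t$, and let $\Lambda_1(X)$ and $\Lambda_2(X)$ be its two partial traces. By (3),

$$\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]=\frac1R\sum_{i=0}^2\|\Lambda_i(H_t-\hat E_t)\|_F^2.$$

The matrix $F_t$ uses only draws of pass 3 strictly below $t$. The matrix $H_t$ uses only draws of pass 3 outside the subtree of $t$, and $\hat E_t$ uses only passes 1 and 2. So the three are independent.

Given $F_t$, each $\Lambda_i$ has the form in Lemma A.2(a) and satisfies $\operatorname{tr}\Lambda_i(E_t)=\operatorname{tr}(E_tB_t)$. Since $H_t$ and $\hat E_t$ are independent $\kappa$-estimates of $E_t$, part (d) yields

$$\mathbb E[\xi_t^2\mid F_t]\le\frac{6(\kappa-1)}R\,\big(\operatorname{tr}(E_tB_t)\big)^2.$$

The matrix $E_t$ is PSD, so by part (a) the scalar $\operatorname{tr}(E_tB_t)$ is a $\kappa$-estimate of $\operatorname{tr}(E_tG_t)=p$. Its second moment is thus at most $\kappa p^2$.

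Finally, $x=4J/R\le1/2$ implies $\kappa(\kappa-1)\le e^x(e^x-1)\le5x/2$. Therefore

$$\mathbb E(\hat p-p)^2\le\frac{6J\kappa(\kappa-1)}R\,p^2\le\frac{60J^2}{R^2}\,p^2\le\varepsilon^2p^2.$$

**Step (iv): running time.** The observed layers are evaluated once, in time $O(|\phi_Y|S)$. Put $S'=S+K^2$. We store every sampled or propagated matrix as $QQ^\dagger$, where $Q$ has at most $R$ columns. A linear layer then costs $O(SR)$ in either direction.

Call a layer *narrow* if its width $n$ satisfies $n^2\le S'$. Sum layers, inputs of mixed product layers and the output are all narrow. At each narrow mixed layer, if $Q$ has more than $n$ columns we reduce it to $n$ by a QR decomposition, in time $O(n^2R)$.

Drawing $R$ Gaussian vectors for an input of a junction now costs $O(S'R)$. This includes the covariances $I$ and $vv^\dagger$. Each vector $a\circ b$ or $P_b^\dagger e$ costs $O(S)$. So upward sampling costs $O(S'R)$ per junction.

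A junction $t$ of width $n$ either is narrow, or feeds a sum layer with weights $W\in\mathbb C^{r\times n}$. In the second case, its environment has a factor $W^\dagger Q'$ with at most $\min(r,R)$ columns. In both cases $\hat E_t=QQ^\dagger$, where $Q$ has at most $R$ columns and at most $S'$ entries. Downward sampling and the computation of $\operatorname{tr}(\hat E_t\tilde B_t)$ therefore cost $O(S'R)$.

It remains to compute $\operatorname{tr}(\hat E_tB_t)$. A Hadamard junction has width at most $K$, so we form all the matrices involved explicitly, in time $O(K^2R)$. At a Kronecker junction,

$$\operatorname{tr}(\hat E_tB_t)=\|Q^\dagger(Q_1\otimes Q_2)\|_F^2,$$

where $Q_1$ and $Q_2$ are factors of the two incoming matrices. Identity factors are skipped. Any other $Q_i$ has at most $R$ columns, and no more columns than rows. Applying the factors one at a time thus never enlarges the array, and costs $O(S'R)$.

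Each mixed layer costs $O(S'R)$ in total, and $R=O(J/\varepsilon)$. ∎
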